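# Calibrating Latent Cosines from Normalized Embeddings: Minimax Rates for Spherical Mixtures with and without Known Synonyms

Claude

*Autonomous unpublished manuscript*

## Abstract

The SMILE model represents each clinical code by a latent unit vector drawn from a mixture of von Mises–Fisher (vMF) distributions. When sources report length-normalized linear images of these vectors, the loadings can absorb any invertible linear change of the latent space, however many sources there are. We ask whether the mixture restores the latent cosines, and at what cost. For an arbitrary mixing law and bounded concentration $\kappa$, it does. From $n$ noiseless unlabeled embeddings of latent dimension $2\le r\le n$, the minimax risk for the largest cosine error is, up to universal constants,
$$\inf_{N\ge1}\Big\{\frac{\kappa^2}{N(N+r)}+\Big(\frac rn\Big)^{1/(2N)}\Big\}.$$
For fixed $r$ and $\kappa>0$ this is of order $(\log\log n/\log n)^2$. That order persists under vMF observation noise of known concentration, for fixed ambient dimension and bounded condition number. Known synonyms change the order. For noiseless embeddings, $r\ge3$ and bounded condition number, we construct an estimator from $m$ disjoint synonym pairs that uses neither $\kappa$ nor the cluster means. With $r$ and $\kappa>0$ fixed, the joint minimax rate is $m^{-1/2}\wedge(\log\log n/\log n)^2$.

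## 1 Introduction

### 1.1 Background

Zhang, Duan, Xia, Zhou and Cai (2026) proposed SMILE to align embeddings of health-record codes across institutions. Code $i$ has a latent unit vector $V_i\in\mathbb R^r$, synonyms scatter around a shared mean direction by a vMF law, and source $l$ sees $V_i$ through a loading matrix $W_l$. The latent vectors are treated as identified up to rotation, so that their cosines are meaningful.

The observed embeddings also have unit length. The theory of SMILE uses the linear signal $W_lV_i$, while its simulations use the normalized signal $W_lV_i/\|W_lV_i\|$. The difference matters. If $W_lV_i$ has unit length for all latent directions, then $W_l$ is an isometry and nothing needs calibrating. Under normalization, the substitution
$$W_l\mapsto W_lA^{-1},\qquad V_i\mapsto AV_i/\|AV_i\| \tag{1}$$
preserves every signal for every invertible $A$, yet changes the latent cosines. Additional sources do not remove this freedom.

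In the absence of labels, the only remaining clue is that synonym clusters are round in the true geometry. The clusters are numerous, overlapping and unknown, however, and a distorted round cluster can be imitated by several round ones. We ask whether roundness determines the geometry, how fast it can be learned, and how much a known synonym is worth.

### 1.2 Related Work

Steck et al. (2024) showed that linear ambiguities can make embedding cosines arbitrary. Bouhsine (2026) argues that normalizing during training removes this ambiguity, whereas (1) concerns normalization after an unknown linear map. Zimmermann et al. (2021) and Reizinger et al. (2025) identify spherical latents from vMF variation. They allow nonlinear encoders, but use positive pairs with a uniform marginal or class labels, and work at the population level.

When the latent law is uniform, our problem is shape estimation for the angular Gaussian distribution (Tyler, 1987). Its optimal operator-norm rate is $\sqrt{r/n}$, which Tyler's estimator attains (Lau and Ramachandran, 2025). A single linearly transformed and renormalized vMF component appears in Scealy and Wood (2019). Neither setting has an unknown mixing law.

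The closest Euclidean problem is estimating the common variance of a Gaussian location mixture. With an arbitrary bounded mixing law, the minimax error has order $\log\log n/\log n$ (Kotekal, 2024). Recent multivariate results include Bui (2026) and Nguyen et al. (2026). These analyses exploit the convolution structure of the Gaussian model, which normalization destroys. We borrow moment matching by Gauss quadrature from this literature (Wu and Yang, 2020), minimum-distance estimation from Yatracos (1985), and the removal of incidental parameters by conditioning from Andersen (1970).

### 1.3 Contributions

For noiseless embeddings, we prove that one unlabeled source identifies the latent cosines under any mixing law with bounded concentration. We determine the minimax rate simultaneously in $n$, $r$ and $\kappa$. It contains Tyler's rate at $\kappa=0$ and the Gaussian rate in a high-dimensional regime. In fixed dimension it is the square of the Gaussian rate. To our knowledge, neither the identifiability nor the rate was known.

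We then give a Tyler-type estimator for noiseless synonym pairs with $r\ge3$ and bounded condition number. It is rate-optimal in fixed dimension, and also in growing dimension when $\kappa\le r$ and $m$ exceeds $r^5$ up to logarithms. Finally, we obtain the unlabeled rate, in fixed dimensions, under the observation noise of the SMILE simulations.

## 2 Methodology

### 2.1 Generative Model for Latent Geometry

Write $\operatorname{dir}(x)=x/\|x\|$, and let $\sigma$ be the uniform probability measure on the unit sphere. The law $\mathrm{vMF}(\xi)$ has $\sigma$-density proportional to $e^{\xi^\top x}$. Let $\mathcal F_\kappa$ be the class of mixtures $\int\mathrm{vMF}(\kappa\mu)\,dG(\mu)$, where $G$ is any law of unit vectors. The noiseless model is
$$V_i\sim F\in\mathcal F_\kappa,\qquad U_i^{(l)}=\operatorname{dir}(W_lV_i),\qquad \operatorname{rank}W_l=r. \tag{2}$$
Any $r$ embeddings almost surely span the column space of $W_l$. Two sources that share $r+1$ features determine each other's coordinates up to scale. Until Theorem 4 we therefore consider one source with a square loading $W$.

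The *shape* is $\Sigma=WW^\top$, defined up to scale, and $\mathcal P_\kappa(\Sigma)$ denotes the resulting class of laws of $U_i$. With $Q=\Sigma^{-1}$ and $\|u\|_Q^2=u^\top Qu$, the latent cosine of two embeddings is $\cos_\Sigma(u,u')=u^\top Qu'/(\|u\|_Q\|u'\|_Q)$. Our loss is
$$\Delta(\Sigma,\Sigma')=\sup_{u,u'}|\cos_\Sigma(u,u')-\cos_{\Sigma'}(u,u')|.$$
It bounds the error in every entry of the latent Gram matrix.

### 2.2 Estimation without Labels

For laws on the sphere, define the wedge distance
$$\|P-P'\|_{\mathcal W}=\sup_{a_1,a_2}\big|(P-P')\{u:a_1^\top u\ge0,\ a_2^\top u\ge0\}\big|.$$
Let $P_n$ be the empirical law. Choose $\widehat P\in\bigcup_\Sigma\mathcal P_\kappa(\Sigma)$ that minimizes $\|\widehat P-P_n\|_{\mathcal W}$ to within $1/n$, and let $\widehat\Sigma_0$ be its shape.

### 2.3 Estimation from Synonym Pairs

For a pair $(u,u')$ known to share a cluster, define
$$\ell(Q;u,u')=(r-1)\log\big(\|u\|_Q\|u'\|_Q-u^\top Qu'\big)+\log\big(\|u\|_Q\|u'\|_Q+u^\top Qu'\big)-\log\det Q. \tag{3}$$
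This criterion does not depend on the scale of $Q$. Given a bound $b$ on the condition number of $\Sigma$, let $\widehat\Sigma_1^{-1}$ minimize its sum over the pairs, among matrices with condition number at most $eb$.

The stationarity equation is simple. Whiten and normalize the two members of pair $i$, and let $S_i$ and $D_i$ be the directions of their sum and difference. The equation reads
$$\frac1m\sum_{i=1}^m\big\{(r-1)D_iD_i^\top+S_iS_i^\top\big\}=I.$$
In the true geometry the sum is sufficient for the cluster mean, and $D_i$ is uniform on the sphere orthogonal to $S_i$. The equation is thus unbiased for all means and concentrations.

## 3 Theoretical Properties

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The constants $c,C$ and those in $\lesssim$ and $\asymp$ are universal, unless some parameters are declared fixed. For integers $N\ge1$, put
$$\epsilon_N=\frac{\kappa^2}{N(N+r)},\qquad \rho=\inf_{N\ge1}\big\{\epsilon_N+(r/n)^{1/(2N)}\big\}.$$
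All proofs are in the Supplement.

### 3.1 Identifiability

**Theorem 1 (Inverse bound).** *Let $r\ge2$, $P\in\mathcal P_\kappa(\Sigma)$ and $P'\in\mathcal P_\kappa(\Sigma')$. For every $N\ge1$,*
$$\Delta(\Sigma,\Sigma')\le400\max\big\{\epsilon_N,\ \|P-P'\|_{\mathcal W}^{1/(2N-1)}\big\}.$$
*In particular, $P=P'$ implies $\Sigma\propto\Sigma'$.*

One source therefore determines the latent vectors up to a common orthogonal map. The classes $\mathcal F_\kappa$ increase with $\kappa$, and each contains all vMF mixtures with concentrations at most $\kappa$ (Lemma 1). The concentration need not be known or common to all clusters for this conclusion. Some bound on it is necessary: identity (8) below gives an exact counterexample with unbounded concentrations.

### 3.2 Assumptions

**Assumption 1 (Unlabeled features).** We observe $n\ge r\ge2$ independent draws from some $P\in\mathcal P_\kappa(\Sigma)$, where the bound $\kappa$ is known.

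**Assumption 2 (Known synonyms).** Here $r\ge3$, and we observe $m$ further independent pairs $\operatorname{dir}(WV_i),\operatorname{dir}(WV_i')$. The vectors $V_i,V_i'$ are independent $\mathrm{vMF}(\kappa\mu_i)$, for arbitrary unknown unit vectors $\mu_i$.

**Assumption 3 (Conditioning).** The condition number of $\Sigma$ is at most a known $b\ge2$.

Assumption 2 models the anchor codes of SMILE, grouped into disjoint pairs. We assume neither cluster separation nor a good initialization. Let $\mathcal R(n,m)$ be the minimax value of $\mathbb E\Delta(\widehat\Sigma,\Sigma)$ over $\Sigma$, $G$ and the $\mu_i$ under these assumptions, with Assumption 2 omitted when $m=0$.

### 3.3 Theoretical Guarantees

**Theorem 2 (Minimax rate without labels).** *Under Assumption 1, with or without Assumption 3,*
$$\mathcal R(n,0)\asymp\rho,$$
*and $\widehat\Sigma_0$ attains this rate. The lower bound holds for any number of sources. For fixed $r$ and $\kappa$ and large $n$, it also holds when $G$ has at most $C(\log n)^{r-1}$ atoms.*

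The term $\epsilon_N$ is the distortion that the mixing law can conceal up to order $N$. The second term is the distortion that sampling error conceals at that order.

**Corollary 1.** *Under Assumption 1:*

*(a) For fixed $r$ and $\kappa>0$ and large $n$, $\mathcal R(n,0)\asymp(\log\log n/\log n)^2$.*

*(b) If $\log n\le r\le\sqrt n$, $\kappa^2\asymp r$ and $n$ is large, then $\mathcal R(n,0)\asymp\log\log n/\log n$.*

*(c) With $\Lambda=\log(n/r)$, $\mathcal R(n,0)\to0$ if and only if $\Lambda\to\infty$ and $\kappa^2=o\{\Lambda(\Lambda+r)\}$.*

In the worst case, tighter clusters make calibration harder, because mixtures of tight clusters can imitate more distributions. In fixed dimension, uniform consistency is lost once $\kappa$ has order $\log n$. This does not conflict with the guarantees of Zhang et al. (2026), which concern the linear signal with separated clusters and relational supervision.

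For synonym pairs, let $\gamma_\mu$ be the sum of the $r-2$ smallest eigenvalues of $m^{-1}\sum_i\mu_i\mu_i^\top$, and set
$$\gamma=\max\Big\{\gamma_\mu,\ \frac{r-2}{r+2\kappa}\Big\}.$$

**Theorem 3 (Recovery from synonym pairs).** *Under Assumptions 2 and 3,*
$$\mathbb E\Delta(\widehat\Sigma_1,\Sigma)\lesssim\frac1{\gamma^2}\sqrt{\frac rm}+\frac{r^3\log(mb)}{\gamma^4m}.$$

The bound is uniform in $\kappa$ whenever the anchor means are not concentrated near a two-dimensional subspace. If $\kappa\le r$, then $\gamma\ge1/9$ for every configuration of means.

**Corollary 2 (Joint minimax rate).** *Suppose Assumptions 1–3 hold. If $\kappa\le r$ and $m\ge r^5\log^2(mb)$, then*
$$\mathcal R(n,m)\asymp\rho\wedge\sqrt{r/m}.$$
*For fixed $r$, $\kappa>0$ and $b$, all $m\ge1$ and large $n$,*
$$\mathcal R(n,m)\asymp m^{-1/2}\wedge(\log\log n/\log n)^2.$$

In fixed dimension, about $(\log n/\log\log n)^4$ known pairs calibrate the geometry as well as $n$ unlabeled codes. Our last result concerns the observation model of the SMILE simulations.

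**Theorem 4 (Noisy embeddings).** *Fix $p\ge r\ge2$, $\kappa>0$, $b\ge2$ and a known $\kappa_0\in(0,\infty)$. Let $W$ range over $p\times r$ matrices with $\|W\|=1$ and smallest singular value at least $b^{-1/2}$. Let $V_1,\dots,V_n$ be independent with law $F\in\mathcal F_\kappa$, and observe $Y_i\sim\mathrm{vMF}(\kappa_0\operatorname{dir}(WV_i))$, independently given the $V_i$. For large $n$,*
$$\inf_{\widehat\Sigma}\sup_{W,F}\mathbb E\|\widehat\Sigma-WW^\top\|\asymp(\log\log n/\log n)^2.$$
*The rate is unchanged if any number of further sources of this form, with unknown loadings, are observed on these features.*

## 4 Conclusion

Round synonym clusters determine the latent cosines of normalized embeddings. Without labels they do so only at a logarithmic rate in the worst case, and more sources do not improve it. Known synonyms give a parametric rate without estimating a single cluster mean. Anchor codes thus calibrate the latent geometry, in addition to initializing the clustering.

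We have not treated synonym pairs under observation noise or the logistic relational labels of SMILE. We do not know whether the condition on $m$ in Corollary 2 can be weakened to $m\gtrsim r$. Both estimators are defined by global optimization, and we make no computational or empirical claims for them.

## Supplement A: Preliminaries

Let $d(\Sigma,\Sigma')$ be the logarithm of the ratio of the extreme eigenvalues of $\Sigma^{-1}\Sigma'$. The generalized Wielandt inequality (Horn and Johnson, 2013, §7.4.12) compares the angles $\theta,\theta'$ between two vectors in the two geometries. It states that $\tan(\theta'/2)\le e^{d/2}\tan(\theta/2)$, and equality is attainable for each $\theta$. Since $\cos\theta=-\tanh\log\tan(\theta/2)$,
$$\Delta=2\tanh(d/4)\asymp1-e^{-d}. \tag{4}$$

If $V$ has $\sigma$-density $f$, then $\operatorname{dir}(A^{-1}V)$ has density
$$|\det A|\,\|Ax\|^{-r}f(\operatorname{dir}(Ax)). \tag{5}$$

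If $V\sim\mathrm{vMF}(t\mu)$ with $\|\mu\|=1$, then
$$\mathbb EVV^\top=\alpha I+(1-r\alpha)\mu\mu^\top,\qquad \frac1{r+t}\le\alpha=\frac{I_{r/2}(t)}{tI_{r/2-1}(t)}\le\frac1{\max(r,t)}. \tag{6}$$
The bounds follow from $I_{\nu-1}-I_{\nu+1}=2\nu I_\nu/t$ and $I_{\nu+1}\le I_\nu$. We write $(a)_j=a(a+1)\cdots(a+j-1)$.

**Lemma 1.** *Every mixture of laws $\mathrm{vMF}(\xi)$ with $\|\xi\|\le\kappa$ belongs to $\mathcal F_\kappa$.*

*Proof.* We use the classical link between vMF laws and Brownian exit distributions (Kent, 1978). Start a Brownian motion $B$ at $\xi$, and let $T$ be its hitting time of the sphere of radius $\kappa$. For a unit vector $x$, the martingale $e^{x^\top B_t-t/2}$ is bounded up to time $T$. Hence $e^{\xi^\top x}=\mathbb E[e^{-T/2}e^{B_T^\top x}]$, which is a positive mixture of functions $e^{\kappa\mu^\top x}$. ∎

**Lemma 2.** *Let $V\sim F\in\mathcal F_\kappa$, let $z=e_1^\top V+ie_2^\top V$ for orthonormal $e_1,e_2$, and let $w=z/\bar z$. Then $|\mathbb Ew^j|\le(2\epsilon_j)^j$ for all $j\ge1$.*

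*Proof.* It suffices to treat $V\sim\mathrm{vMF}(\xi)$ with $\|\xi\|=\kappa$. Rotations that preserve $|\mathbb Ew^j|$ reduce to $\xi=(t,0,s,0,\dots,0)$, with $s$ absent if $r=2$.

Write $v_1+iv_2=Re^{i\theta}$. Under $\sigma$, the angle $\theta$ is uniform and independent of $(R,v_3)$, and $\int R^{2k}v_3^{2l}\,d\sigma=k!\,(1/2)_l/(r/2)_{k+l}$. Integrating over $\theta$ produces $I_{2j}(tR)$. Expanding this function gives
$$\int w^je^{\xi^\top v}d\sigma=\sum_{k,l\ge0}\frac{(t/2)^{2k+2j}}{k!\,(k+2j)!}\,\frac{s^{2l}}{(2l)!}\,\frac{(k+j)!\,(1/2)_l}{(r/2)_{k+l+j}}.$$
The case $j=0$ is the normalizing constant. Each term is at most $(\kappa/2)^{2j}/\{j^j(r/2)_j\}$ times the corresponding term for $j=0$. Finally, $(r/2)_j\ge\max\{(r/2)^j,j!\}\ge\{(j+r)/5\}^j$. ∎

## Supplement B: Proof of Theorem 1 and the Upper Bound in Theorem 2

Put $\eta=\Delta(\Sigma,\Sigma')/2<1$. We may assume $\eta>200\epsilon_N$, since otherwise there is nothing to prove.

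*Reduction to a circle.* Let $\lambda_-<\lambda_+$ be the extreme eigenvalues of $\Sigma^{-1}\Sigma'$, with $\Sigma$-orthonormal eigenvectors $a_-,a_+$. Define
$$z=a_-^\top u+ia_+^\top u,\qquad z'=\lambda_-^{-1/2}a_-^\top u+i\lambda_+^{-1/2}a_+^\top u,\qquad w=z/\bar z,\qquad w'=z'/\bar z'.$$
Lemma 2 applies to $w$ under $P$ and to $w'$ under $P'$. By (4), $z'$ is a positive multiple of $z+\eta\bar z$, so $w'=(w+\eta)/(1+\eta w)$. With $x=w/\eta$ and $y=w'/\eta$,
$$1-y=-\frac{(1-\eta^2)x}{1+\eta^2x},\qquad |\mathbb E_Px^j|,\ |\mathbb E_{P'}y^j|\le100^{-j}\quad(j\ge N).$$

*A separating function.* Take the classical majority polynomial
$$\psi(y)=\sum_{k=N}^{2N-1}\binom{2N-1}ky^k(1-y)^{2N-1-k}.$$
It vanishes to order $N$ at zero. It also satisfies $1-\psi(y)=\psi(1-y)$ and $|\psi(y)|\le(|y|+|1-y|)^{2N-1}$.

By Cauchy's estimate on $|y|=1$, the coefficients of $\psi$ are at most $9^N$ in modulus. Hence
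$$|\mathbb E_{P'}\psi(y)|\le9^N\sum_{j\ge N}100^{-j}<0.1.$$
As a function of $x$, $\psi(1-y)$ is holomorphic on $|x|<\eta^{-2}$ and vanishes to order $N$ at zero. On $|x|=1$ we have $|1-y|\le1$, so its Taylor coefficients are also at most $9^N$ in modulus. The series converges uniformly on $|x|=1/\eta$, and therefore $|\mathbb E_P\{1-\psi(y)\}|<0.1$.

Thus $g(u)=\psi(w'/\eta)$ is an even function of $u$ with
$$|\mathbb E_Pg-\mathbb E_{P'}g|\ge\tfrac12,\qquad \sup|g|\le(3/\eta)^{2N-1}. \tag{7}$$

*Passage to wedges.* The function $g$ is a trigonometric polynomial of degree $2N-1$ in $\arg w'\in[0,2\pi)$. By Bernstein's inequality, its total variation is at most $2\pi(2N-1)\sup|g|$. Each event $\{\arg w'\le t\}$ is a union of two wedges, up to null sets. Integration by parts gives
$$\tfrac12\le4\pi(2N-1)(3/\eta)^{2N-1}\|P-P'\|_{\mathcal W}.$$
Since $8\pi k\le26^k$ for $k\ge1$, we obtain $\eta\le78\|P-P'\|_{\mathcal W}^{1/(2N-1)}$. This proves the inverse bound. Letting $N\to\infty$ when $P=P'$ proves identifiability. ∎

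*Upper bound in Theorem 2.* Wedges have VC dimension $O(r)$. The VC inequality (Vershynin, 2018, Theorem 8.3.23) gives $\mathbb E\|P_n-P\|_{\mathcal W}\lesssim\sqrt{r/n}$, and hence the same bound for $\widehat P$.

Apply Theorem 1 with $\lceil N/2\rceil$ in place of $N$. Since $\epsilon_{\lceil N/2\rceil}\le4\epsilon_N$ and $2\lceil N/2\rceil-1\le N$, Jensen's inequality yields
$$\mathbb E\Delta(\widehat\Sigma_0,\Sigma)\lesssim\epsilon_N+(r/n)^{1/(2N)}\quad\text{for every }N.\qquad∎$$

## Supplement C: Lower Bounds

For a unit vector $e$ and $0<\eta\le1/16$, let $\Sigma_e=I-\eta ee^\top$ and $x_e=e^\top x$. By (5), $\operatorname{dir}(\Sigma_e^{1/2}V)$ is uniform when $V$ has density
$$q(x)=\sqrt{1-\eta}\,(1-\eta x_e^2)^{-r/2}=\sqrt{1-\eta}\ \mathbb E\exp\big(\sqrt{2\eta X}\,Z\,x_e\big). \tag{8}$$
Here $X\sim\mathrm{Gamma}(r/2,1)$ and $Z\sim N(0,1)$ are independent. So $q$ is exactly a vMF mixture with unbounded concentrations. The next lemma bounds the concentrations at a small cost.

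**Lemma 3.** *Suppose $J=1$, or $J\ge2$ and $\eta\le\epsilon_J/32$. Then some $P_e\in\mathcal P_\kappa(\Sigma_e)$ satisfies $\chi^2(P_e\,\|\,\sigma)\le8(2\eta)^{2J}$.*

*Proof.* In (8), replace $X$ and $Z$ by independent variables distributed according to their $J$-point Gauss quadrature rules. Call the resulting function $\tilde q$.

The nodes are eigenvalues of Jacobi matrices, with indices $k<J$. For $X$ the diagonal entries are $2k+r/2$ and the off-diagonal entries are $\sqrt{k(k-1+r/2)}$. For $Z$ they are $0$ and $\sqrt k$. Gershgorin's theorem bounds the nodes by $4J+r$ and $2\sqrt J$, respectively.

The squared concentrations in $\tilde q$ are therefore at most $32\eta J(J+r)\le\kappa^2$ when $J\ge2$. They vanish when $J=1$. By Lemma 1, $f=\tilde q/\int\tilde q\,d\sigma$ belongs to $\mathcal F_\kappa$.

Gauss quadrature is exact through degree $2J-1$. It underestimates the integral of any polynomial whose $2J$-th derivative is nonnegative on the support. This covers all moments of $X$ and all even moments of $Z$, and the odd moments of $Z$ remain zero. Comparing Taylor coefficients gives
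$$0\le q-\tilde q\le\sum_{j\ge J}\frac{(r/2)_j}{j!}\eta^jx_e^{2j}.$$
Since $\int x_e^{4j}d\sigma=(1/2)_{2j}/(r/2)_{2j}\le(2j)!/(r/2)_j^2$, the $j$-th term has $L^2(\sigma)$ norm at most $(2\eta)^j$. Hence $\|q-\tilde q\|_2\le2(2\eta)^J\le1/4$.

Using $q\ge\sqrt{1-\eta}$ and $\int\tilde q\,d\sigma\ge3/4$,
$$\chi^2(f\,\|\,q)\le\frac{16}9\int\frac{(\tilde q-q)^2}q\,d\sigma\le8(2\eta)^{2J}.$$
Now apply the bijection $v\mapsto\operatorname{dir}(\Sigma_e^{1/2}v)$ to both laws. ∎

*Lower bound in Theorem 2.* Let $\delta=\sqrt{r/n}$, and let $J$ be the least positive integer with $\epsilon_J\le\delta^{1/J}$. If $J=1$, then $\rho\le2\delta$. If $J\ge2$, then $\rho\le2\epsilon_{J-1}\le8\epsilon_J\le8\delta^{1/J}$. Also $\rho\le1$.

For $\eta\le c_0\rho$ with $c_0$ small, Lemma 3 therefore applies and gives
$$n\,\mathrm{KL}(P_e\,\|\,\sigma)\le8n(16c_0)^{2J}\delta^2\lesssim c_0^2r.$$
Choose $M\ge2$ unit vectors $e$ with pairwise inner products at most $1/2$ in absolute value and $\log M\gtrsim r$. The shapes $\Sigma_e$ and $I$ have condition number at most 2. They are pairwise $c\eta$-separated, both in $\Delta$ and in operator norm. Moreover, $\sigma\in\mathcal P_\kappa(I)$.

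We use Fano's inequality in the following form (Tsybakov, 2009, Theorem 2.5). If $M\ge2$ alternatives and a base hypothesis are pairwise $2s$-separated, and each divergence to the base is at most $(\log M)/100$, then every estimator errs by at least $s$ with probability at least $0.4$ under some hypothesis. Taking $\eta=c_0\rho$ proves $\mathcal R(n,0)\gtrsim\rho$.

For several sources, take $W_l=W_l^0\Sigma_e^{1/2}$ with fixed isometries $W_l^0$. All embeddings, with or without observation noise, are then generated from $\operatorname{dir}(\Sigma_e^{1/2}V_i)$ by a mechanism that does not depend on $e$. The divergences cannot increase. This also proves the lower bound in Theorem 4, given Corollary 1(a).

For the claim about atoms, fix $r,\kappa$ and put $k=\lceil\log n\rceil$. By Carathéodory's theorem, each mixing law can be replaced by one with at most $Ck^{r-1}$ atoms and the same moments through degree $k$. The latent density changes by at most $2e^\kappa\kappa^{k+1}/(k+1)!=o(1/n)$. The law of the sample thus changes by $o(1)$ in total variation. ∎

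*Proof of Corollary 1.* For (a) and (b), the choice $N=\lfloor\log n/(8\log\log n)\rfloor$ gives the upper bounds on $\rho$. For the lower bounds, if $N\ge\log n/\log\log n$, the second term is at least $(\log n)^{-1/2}$. Otherwise $\epsilon_N$ is at least the claimed order.

For (c), $\rho\to0$ exactly when some sequence $N=o(\Lambda)$ has $\epsilon_N\to0$. This forces both stated conditions. Conversely, take $N=\max\{1,\lceil\Lambda t^{1/4}\rceil\}$ with $t=\kappa^2/\{\Lambda(\Lambda+r)\}$. ∎

*Proof of Corollary 2.* The upper bounds follow from Theorems 2 and 3. For the lower bounds, give every pair the same mean $\mu$, and choose the packing above inside $\mu^\perp$. This is possible because $r\ge3$.

Let $V\sim\mathrm{vMF}(\kappa\mu)$. By (5), each paired embedding contributes the divergence
$$\mathbb E\Big[\kappa\mu^\top V\big\{1-(1-\eta V_e^2)^{-1/2}\big\}+\frac r2\log(1-\eta V_e^2)-\frac12\log(1-\eta)\Big].$$
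As a function of $\eta\in[-1/2,1/2]$, this is nonnegative and vanishes at zero. Its second derivative is at most $C\{1+(r+\kappa)\mathbb EV_e^2\}$, which is bounded by (6). It is therefore $O(\eta^2)$.

With $\eta=c_0(\rho\wedge\sqrt{r/m})$, the total divergence is $O(c_0^2r)$, and Fano's inequality applies as before. ∎

## Supplement D: Proof of Theorem 3

Linear changes of coordinates and positive rescalings of the observations change (3) only by constants and a reparametrization. We may therefore take $\Sigma=I$ and work with $V_i,V_i'$. The search set then contains $\{d(Q,I)\le1\}$ and is contained in $\{d(Q,I)\le1+2\log b\}$. Put
$$t^2=\frac{r^2\log(mb)}{m\gamma^2}.$$
We may assume that $t$ is below a small constant, since otherwise the bound is trivial. In particular, $m\ge r$.

**Step 1: The conditional law.** Write a pair as $V,V'=S\cos\phi\pm D\sin\phi$, with $S,D$ orthonormal and $\phi\in(0,\pi/2)$. Under $\sigma\otimes\sigma$, the frame $(S,D)$ is uniform and independent of $\phi$. The density of the pair is proportional to $\exp(2\kappa\cos\phi\,\mu^\top S)$. Hence $D$ is uniform on the unit sphere of $S^\perp$ given $(S,\phi)$, and $S\sim\mathrm{vMF}(2\kappa\cos\phi\,\mu)$ given $\phi$.

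Let $\widehat M=m^{-1}\sum S_iS_i^\top$, and let $\widehat\gamma$ be the sum of its $r-2$ smallest eigenvalues. By (6),
$$\mathbb E\widehat M=\beta I/r+(1-\beta)m^{-1}\sum\mu_i\mu_i^\top\quad\text{for some }\beta\in[r/(r+2\kappa),1].$$
The corresponding eigenvalue sum of $\mathbb E\widehat M$ is thus at least $\gamma$. Both matrices have trace one, and $\mathbb E\|\widehat M-\mathbb E\widehat M\|_F^2\le1/m$. Therefore
$$\mathbb P(\widehat\gamma<\gamma/2)\le16/(m\gamma^2). \tag{9}$$

**Step 2: Compressions retain anisotropy.** Let $H$ be symmetric, with extreme eigenvalues $\lambda_1\ge\lambda_r$ and orthonormal eigenvectors $e_1,e_r$. Write $\omega(H)=\lambda_1-\lambda_r$, and let $H_S$ be the compression of $H$ to $S^\perp$.

Decompose $S=s_1e_1+s_re_r+y$ orthogonally, and suppose $\tau=\|y\|^2>0$. The vectors $\tau e_1-s_1y$ and $\tau e_r-s_ry$ lie in $S^\perp$. Their Rayleigh quotients are convex combinations of the quotient of $y$ with $\lambda_1$ and $\lambda_r$, respectively. The weights on those eigenvalues are at least $\tau$. Consequently,
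$$\omega(H_S)\ge\tau\,\omega(H),\qquad\frac1m\sum_i\tau_i^2\ge\Big(\frac1m\sum_i\tau_i\Big)^2\ge\widehat\gamma^2. \tag{10}$$

**Step 3: The criterion dominates a likelihood ratio.** Write $Q_{SD}=S^\top QD$, and similarly for $Q_{SS}$ and $Q_{DD}$. For $A_\pm=\|V\|_Q\|V'\|_Q\pm V^\top QV'$, we have
$$A_+A_-=4\cos^2\phi\sin^2\phi\,(Q_{SS}Q_{DD}-Q_{SD}^2),\qquad A_+=2Q_{SS}\cos^2\phi-\tfrac12(\|V\|_Q-\|V'\|_Q)^2.$$
Also $\|V\|_Q^2-\|V'\|_Q^2=4Q_{SD}\cos\phi\sin\phi$. Substituting into (3) gives
$$\ell(Q)-\ell(I)=T(Q)-(r-2)\log\Big\{1-\frac{4Q_{SD}^2\sin^2\phi}{Q_{SS}(\|V\|_Q+\|V'\|_Q)^2}\Big\}\ge T(Q), \tag{11}$$
where
$$T(Q)=(r-1)\log(Q_{DD}-Q_{SD}^2/Q_{SS})+\log Q_{SS}-\log\det Q.$$

Let $B=(Q^{-1})_S$. Block inversion gives $T=(r-1)\log(D^\top B^{-1}D)+\log\det B$. By (5), $e^{-T/2}$ is the density of the direction of an $N(0,B)$ vector in $S^\perp$.

Under that law, the top eigencoordinate exceeds the bottom one in modulus with probability $(2/\pi)\arctan e^{d(B,I)/2}$. Under the uniform law this probability is $1/2$. By (4) and (10), the total variation distance between the two laws is at least
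$$c(1-e^{-d(B,I)})\ge c\tau(1-e^{-d(Q,I)})\gtrsim\tau\Delta(Q,I).$$
The Hellinger affinity is at most $\exp(-\mathrm{TV}^2/2)$. Conditionally on all $(S_i,\phi_i)$, it follows that
$$\mathbb E\exp\Big[-\frac14\sum_i\{\ell_i(Q)-\ell_i(I)\}\Big]\le\exp\{-cm\widehat\gamma^2\Delta(Q,I)^2\}. \tag{12}$$

**Step 4: Localization.** By (11), the gradient of $\ell$ at $I$ is $\Psi=(r-1)DD^\top+SS^\top-I$. The matrix $\Psi+I$ is positive semidefinite with trace $r$, so $|\langle\Psi,H\rangle|\le r\,\omega(H)$. The same holds in every whitened frame. Integrating along $e^{sH}$ gives $|\ell(Q)-\ell(Q')|\le r\,d(Q,Q')$.

After scaling, the search set lies in $\{I\preceq Q\preceq eb^2I\}$, where $d(Q,Q')\le2\|Q-Q'\|$. It therefore has a $1/(rm)$-net for $d$ whose log-cardinality is $O(r^2\log(mb))$.

The net point nearest to $\widehat Q=\widehat\Sigma_1^{-1}$ satisfies $\sum_i\{\ell_i(Q)-\ell_i(I)\}\le1$. Apply Markov's inequality to (12), take a union bound over the net, and use (9). With probability at least $1-17/(m\gamma^2)$,
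$$\widehat\gamma\ge\gamma/2\quad\text{and}\quad\Delta(\widehat Q,I)\lesssim t. \tag{13}$$
On this event $\widehat Q$ is an interior minimizer. Scale it as $I+\widehat H$, with $\operatorname{tr}\widehat H=0$ and $\|\widehat H\|\lesssim t$.

**Step 5: The Hessian.** By (11), the Hessian of $\ell$ at $I$ has quadratic form
$$\|H\|_F^2-H_{SS}^2-(r-1)H_{DD}^2-2(r-1)H_{SD}^2+2(r-2)H_{SD}^2\sin^2\phi.$$
Let $\Pi=I-SS^\top$, and let $H^0=\Pi H\Pi-\Pi\operatorname{tr}(\Pi H)/(r-1)$. Use
$$\mathbb EH_{SD}^2=\frac{\|\Pi HS\|^2}{r-1},\qquad\mathbb EH_{DD}^2=\frac{(\operatorname{tr}H_S)^2+2\|H_S\|_F^2}{r^2-1}$$
to average over $D$. The quadratic form becomes
$$\frac{r-1}{r+1}\|H^0\|_F^2+\frac{2(r-2)}{r-1}\|\Pi HS\|^2\sin^2\phi.$$
Let $\bar{\mathcal H}$ be the operator associated with the average of these forms over the pairs. It preserves the traceless matrices.

For traceless $H$, we have $\|H-H^0\|_F^2=\|H\|_F^2-\|H^0\|_F^2\le2\|H\|^2$. By (10), we also have $m^{-1}\sum_i\|H_i^0\|_F^2\ge\widehat\gamma^2\|H\|^2/2$. These two facts give
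$$\Big\|\bar{\mathcal H}H-\frac{r-1}{r+1}H\Big\|_F\lesssim\|H\|,\qquad\langle H,\bar{\mathcal H}H\rangle\gtrsim\widehat\gamma^2\|H\|_F^2.$$
Put $Y=\frac{r+1}{r-1}\bar{\mathcal H}H$. The first inequality, applied to $Y$, gives $\|\bar{\mathcal H}(H-Y)\|_F\lesssim\|Y\|$. The second then gives $\|H-Y\|_F\lesssim\widehat\gamma^{-2}\|Y\|$. Hence
$$\|H\|\lesssim\widehat\gamma^{-2}\|\bar{\mathcal H}H\|. \tag{14}$$

**Step 6: Linearization.** Formula (11) shows that $\ell(Q)-\ell(I)+\log\det Q$ depends on $Q$ only through $(Q_{SS},Q_{SD},Q_{DD})$. Near $(1,0,1)$, its derivatives through order three are $O(r)$, uniformly in $\phi$.

Let $\Psi_m$ and $\mathcal H_m$ be the average gradient and Hessian at $I$. On the event (13), stationarity gives
$$\|\bar{\mathcal H}\widehat H\|\lesssim\|\Psi_m\|+\sqrt r\,t\,\|\mathcal H_m-\bar{\mathcal H}\|_{\rm HS}+rt^2,$$
where $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm.

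The random part of each Hessian has rank at most three and norm $O(r)$. Conditional independence therefore gives $\mathbb E\|\mathcal H_m-\bar{\mathcal H}\|_{\rm HS}\lesssim r/\sqrt m\le Ct$.

The vectors $\sqrt{r-1}\,D_i$ are conditionally independent and uniformly sub-Gaussian, with covariances $I-S_iS_i^\top$. Bernstein's inequality on a $1/4$-net of the sphere gives $\mathbb E\|\Psi_m\|\lesssim\sqrt{r/m}$.

Combining these bounds with (13), (14) and $\Delta\le2$ yields
$$\mathbb E\Delta(\widehat\Sigma_1,I)\lesssim\gamma^{-2}\big(\sqrt{r/m}+rt^2\big)+1/(m\gamma^2).\qquad∎$$

## Supplement E: Proof of Theorem 4

The lower bound was proved in Supplement C. In this section, constants may depend on $p,r,\kappa,\kappa_0,b$. Let $P$ be the law of $U=\operatorname{dir}(WV)$. Define
$$\|P-P'\|_*=\sup_{k\ge1}k^{-2k}\sup_g|Pg-P'g|,$$
where $g$ ranges over polynomials of degree at most $k$ that are bounded by one on the unit sphere of $\mathbb R^p$.

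*The estimator.* By the Funk–Hecke formula, the noise multiplies spherical harmonics of degree $j$ by $I_{p/2-1+j}(\kappa_0)/I_{p/2-1}(\kappa_0)$. By the lower bound in (6), this multiplier is at least $(Cj)^{-j}$.

Dividing the empirical harmonic moments by the multipliers gives an unbiased linear functional $\widehat P$. Polynomials of degree at most $k$ form a space of dimension at most $C^k$, so
$$\mathbb E\|\widehat P-P\|_*\le\sum_kk^{-2k}(Ck)^kn^{-1/2}\lesssim n^{-1/2}.$$
Choose a model law $P'$, with loading $W'$, that minimizes the distance to $\widehat P$ to within $1/n$. Output $W'W'^\top$. Then $\delta=\|P-P'\|_*$ is at most $n^{-1/4}$, except with probability $O(n^{-1/4})$.

*Matching the column spaces.* By (6), $\mathbb EUU^\top\succeq WW^\top/(r+\kappa)$, and the two matrices have the same range. The same holds for $W'$. The second-moment matrices of $P$ and $P'$ differ by $O(\delta)$. Hence an orthogonal $O$ with $\|O-I\|\lesssim\delta$ maps the column space of $W'$ onto that of $W$.

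Replacing $W'$ by $OW'$ changes the output by $O(\delta)$. By Bernstein's inequality for polynomials, it increases $\delta$ by at most a constant factor. We may thus assume that the column spaces coincide.

Let $\eta=\Delta/2$ on this common space, so that $\|WW^\top-W'W'^\top\|\lesssim\eta$. The set of parameters $(W,G)$ is compact, and the moments are continuous on it. Theorem 1 therefore implies that $\eta\to0$ uniformly as $\delta\to0$. It remains to treat small $\eta>0$.

*Polynomial approximation.* Use the coordinate $v=\operatorname{dir}(W^+u)$, where $W^+$ is the pseudoinverse. Let $h$ be the even part of the difference between the densities of $v$ under $P$ and $P'$. With $N=\lceil15\kappa/\sqrt\eta\rceil$ we have $\eta>200\epsilon_N$, so (7) gives
$$\|h\|_1\ge\tfrac12(\eta/3)^{2N-1}.$$

Let $A$ be $W'^+W$ rescaled to have norm one, and put $E(v)=v^\top(A^\top A-I)v$. Then $|E|\lesssim\eta$ on the sphere. The even part of the latent density of $P'$ is $\sum_j\pi_j$, where $\pi_j$ is a homogeneous polynomial of degree $2j$ with $|\pi_j(x)|\le(\kappa\|x\|)^{2j}/(2j)!$.

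By (5), the even part of the density of $v$ under $P'$ is $\Phi(1,v)$, where
$$\Phi(\zeta,v)=|\det A|\sum_{j\ge0}\zeta^j\pi_j(Av)\{1+\zeta E(v)\}^{-j-r/2}.$$
This function is holomorphic in $|\zeta|\le c/\eta$ and is bounded there by $Ce^{C/\sqrt\eta}\le C^N$. The coefficient of $\zeta^j$ is a homogeneous polynomial of degree $2j$ in $v$. The same statements hold for $P$, with $A=I$.

Truncate both series at order $k=3N$, and homogenize using powers of $\|v\|^2$. Cauchy's estimate gives a homogeneous polynomial $q$ of degree $2k$ with $\|h-q\|_\infty\le(C\eta)^{3N}$. For small $\eta$, it follows that
$$\|q\|_2\ge(\eta/3)^{2N},\qquad b^k\|h-q\|_\infty\le\|q\|_2/2.$$

*Testing.* The polynomial $g(u)=q(W^+u)$ has degree $2k$ and satisfies $\sup|g|\le b^k\|q\|_\infty\le C^k\|q\|_2$. Since $1\le\|Wv\|^{-2k}\le b^k$,
$$Pg-P'g=\int q(v)\|Wv\|^{-2k}h(v)\,d\sigma\ge\|q\|_2^2-b^k\|q\|_2\|h-q\|_\infty\ge\|q\|_2^2/2.$$
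Therefore
$$\delta\gtrsim(2k)^{-4k}C^{-k}(\eta/3)^{2N}\ge\exp\{-C\eta^{-1/2}\log(1/\eta)\}.$$
When $\delta\lesssim n^{-1/4}$, this forces $\eta\lesssim(\log\log n/\log n)^2$. The loss is bounded, so the exceptional event contributes only $O(n^{-1/4})$ to the risk. ∎

## References

Andersen, E. B. (1970). Asymptotic properties of conditional maximum-likelihood estimators. *JRSS B* 32.

Bouhsine, T. (2026). In defense of cosine similarity: Normalization eliminates the gauge freedom. arXiv:2602.19393.

Bui, Q. D. (2026). Sharp dimension-dependent rates for Gaussian mixtures with an unknown common covariance. arXiv:2611.36146.

Horn, R. A. and C. R. Johnson (2013). *Matrix Analysis*, 2nd ed. Cambridge University Press.

Kent, J. (1978). Some probabilistic properties of Bessel functions. *Annals of Probability* 6.

Kotekal, S. (2024). Variance estimation in compound decision theory under boundedness. *NeurIPS*.

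Lau, L. C. and A. Ramachandran (2025). Optimal bounds for Tyler's M-estimator for elliptical distributions. arXiv:2510.13751.

Nguyen, T., D. Le, N. Bariletto and N. Ho (2026). Local latent recovery in infinite Gaussian mixtures: Sharp near-polynomial rates. arXiv:2612.13478.

Reizinger, P. et al. (2025). Cross-entropy is all you need to invert the data generating process. *ICLR*.

Scealy, J. L. and A. T. A. Wood (2019). Scaled von Mises–Fisher distributions and regression models for paleomagnetic directional data. *JASA* 114.

Steck, H., C. Ekanadham and N. Kallus (2024). Is cosine-similarity of embeddings really about similarity? *Companion Proceedings of the ACM Web Conference*.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Tyler, D. E. (1987). Statistical analysis for the angular central Gaussian distribution on the sphere. *Biometrika* 74.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

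Wu, Y. and P. Yang (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics* 48.

Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics* 13.

Zhang, Y., C. Duan, D. Xia, D. Zhou and T. Cai (2026). Spherical mixture integration for latent embedding alignment across multi-source feature spaces. arXiv:2605.08637.

Zimmermann, R. S. et al. (2021). Contrastive learning inverts the data generating process. *ICML*.
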